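# The Margin Perceptron with Unlearning: A Proof by Moving the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short common proof of the two theorems of Panagiotakopoulos and Tsampouka on the Margin Perceptron with Unlearning (MPU), which state that the algorithm approximates the maximum margin and the 1-norm soft margin solutions after finitely many updates. The proof uses a single dual objective in which the margin threshold is left free. Placing the threshold in the middle of the gap between learning and unlearning bounds the number of updates. Placing it at the top bounds the error, for the hard and the soft margin at once. Every assertion of both theorems is recovered, and the soft margin accuracy comes out slightly sharper and with one hypothesis fewer.

## 1. Introduction

Support Vector Machines (SVMs) select a linear classifier by maximising the margin or, when the patterns are not separable, by balancing the length of the weight vector against a loss (Cortes & Vapnik, 1995). The Perceptron with margin is far more elementary, but it is guaranteed only a fraction of the maximum margin approaching 1/2 (Krauth & Mézard, 1987). Panagiotakopoulos & Tsampouka (2010), hereafter PT, showed that letting it take back earlier updates removes this limitation. Their MPU algorithm solves both the hard margin and the 1-norm soft margin problem to any prescribed accuracy, within an explicit number of updates.

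The analysis of PT is the only proof of these results known to us. It bounds the running time by estimating separately the number of unlearning steps and the excess of learning over unlearning steps. It then treats accuracy twice. The hard margin case is a geometric argument. In the soft margin case the absolute error and the optimum are each compared with the sum of the dual variables, and the two estimates are divided.

These detours disappear once we notice that the integer counters of the algorithm need not be normalised by the learning threshold $b$. Dividing them by any $\theta\geq b$ gives feasible dual variables. For one choice of $\theta$, learning and unlearning have the same guaranteed gain in the dual objective, so they need not be counted separately. For another, the dual objective at convergence dominates a multiple of the primal objective term by term, which bounds the relative error directly.

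The general ideas involved are well known. The expansion of the squared norm over one update and the projection on the optimal direction go back to Novikoff (1962). Counting steps through the growth of a dual objective is the method of Shalev-Shwartz & Singer (2007) for online learning and of Tsochantaridis et al. (2005) for SVM training. Rescaling a dual solution to certify an approximation ratio is familiar from dual fitting (Vazirani, 2001). Panagiotakopoulos & Tsampouka (2013) also divide update counters by a threshold to obtain dual variables for stochastic gradient descent, but the threshold there is the one the algorithm uses for learning. Our contribution is to choose the threshold for the purposes of the proof. None of the results cited above is assumed.

Section 2 recalls the algorithm and Section 3 gives the proofs. In Section 4 we note what they imply for implementations, and we conclude in Section 5.

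## 2. The Margin Perceptron Algorithm with Unlearning

Let $\boldsymbol y_1,\dots,\boldsymbol y_N$ be the training patterns in the (possibly augmented) feature space, each multiplied by its label, and let $R=\max_k\|\boldsymbol y_k\|$. The parameters of the algorithm are a threshold $b>0$, a gap $\delta b>R^2$ and a cap $I$, which is a positive integer or $\infty$.

The state consists of integer counters $I_k$, all initially zero. They determine

$$\boldsymbol a=\sum_k I_k\boldsymbol y_k,\qquad s=\sum_k I_k. \tag{1}$$

When $\boldsymbol y_k$ is presented, one of two updates may occur:

$$\begin{aligned}
&\text{learning:} && I_k\leftarrow I_k+1 &&\text{if }\ \boldsymbol a\cdot\boldsymbol y_k\leq b\ \text{ and }\ I_k<I,\\
&\text{unlearning:} && I_k\leftarrow I_k-1 &&\text{if }\ \boldsymbol a\cdot\boldsymbol y_k\geq b+\delta b\ \text{ and }\ I_k>0.
\end{aligned} \tag{2}$$

Thus $0\leq I_k\leq I$ at all times. After $t^+$ learning and $t^-$ unlearning steps the number of updates is $t=t^++t^-$, while $s=t^+-t^-$. The patterns are presented repeatedly until none admits an update. We then say that the algorithm has converged, and write $t_{\rm c}$ for the final value of $t$.

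With $(x)_+=\max\{x,0\}$, the SVM objective with penalty parameter $C_{\rm p}=I/b$ and its optimal value are

$$\mathcal J(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+\frac Ib\sum_k(1-\boldsymbol w\cdot\boldsymbol y_k)_+,\qquad \mathcal J_{\rm opt}=\min_{\boldsymbol w}\mathcal J(\boldsymbol w). \tag{3}$$

We adopt the convention $\infty\cdot0=0$, so that $I=\infty$ gives the hard margin problem.

## 3. Theoretical Analysis

To the current state and a free threshold $\theta$ we attach the number

$$D(\theta)=\theta s-\frac12\|\boldsymbol a\|^2=\min_{\boldsymbol v}\Big\{\frac12\|\boldsymbol v\|^2+\sum_kI_k(\theta-\boldsymbol v\cdot\boldsymbol y_k)\Big\}. \tag{4}$$

By (1) the expression in braces equals $\theta s-\frac12\|\boldsymbol a\|^2+\frac12\|\boldsymbol v-\boldsymbol a\|^2$. This proves the second equality and shows that the minimum is attained at $\boldsymbol v=\boldsymbol a$. In SVM language, $D(\theta)/\theta^2$ is the dual Lagrangian at the point $\alpha_k=I_k/\theta$.

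**Lemma 1** *Let $I$ be finite or infinite. After any number $t$ of updates,*

$$D(\theta)\geq(\theta-b-R^2/2)\,t\qquad\text{for }\ \theta\leq b+\delta b/2, \tag{5}$$

$$D(\theta)\leq\theta^2\mathcal J_{\rm opt}\qquad\text{for }\ \theta\geq b. \tag{6}$$

*Upon convergence,*

$$b^2\mathcal J(\boldsymbol a/b)<D(b+\delta b)\leq(b+\delta b)^2\mathcal J_{\rm opt}. \tag{7}$$

**Proof** Initially $D(\theta)=0$, and an update changes it by $\pm(\theta-\boldsymbol a\cdot\boldsymbol y_k)-\frac12\|\boldsymbol y_k\|^2$. By (2), the first term is at least $\theta-b$ for learning and at least $b+\delta b-\theta\geq\theta-b$ for unlearning. This gives (5).

For (6), put $\boldsymbol v=\theta\boldsymbol w$ in (4), with $\boldsymbol w$ arbitrary, and use $0\leq I_k/\theta\leq I/b$:

$$\frac{D(\theta)}{\theta^2}\leq\frac12\|\boldsymbol w\|^2+\sum_k\frac{I_k}{\theta}(1-\boldsymbol w\cdot\boldsymbol y_k)\leq\mathcal J(\boldsymbol w).$$

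The second inequality of (7) is a case of (6). By (3) and by (4) with $\boldsymbol v=\boldsymbol a$, the first one reads

$$\sum_kI\,(b-\boldsymbol a\cdot\boldsymbol y_k)_+<\sum_kI_k\,(b+\delta b-\boldsymbol a\cdot\boldsymbol y_k).$$

We compare the sums term by term. Since no unlearning is possible, a term on the right is positive unless $I_k=0$. Since no learning is possible, a term on the left vanishes unless $I_k=I$, in which case it is smaller than its partner on the right. So the inequality holds termwise, strictly whenever $I_k>0$. Some $I_k$ is positive, because the zero state admits a learning step. □

Both theorems now follow by choosing $\theta$. We begin with separable data, for which there is a unit vector $\boldsymbol u$ attaining the maximum margin

$$\gamma_{\rm d}=\max_{\|\boldsymbol u'\|=1}\min_k\ \boldsymbol u'\cdot\boldsymbol y_k>0 .$$

In the statements below, $\boldsymbol a$ and $s=t_{\rm c}^+-t_{\rm c}^-$ are the values at convergence.

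**Theorem 1** (PT, Theorem 1) *For separable data and $I=\infty$ the algorithm converges, with*

$$t_{\rm c}\leq\frac{R^2+2b}{\gamma_{\rm d}^2}\left(1+\frac{R^2+2b}{4(\delta b-R^2)}\right). \tag{8}$$

*Let $\gamma'_{\rm d}=\min_k\boldsymbol a\cdot\boldsymbol y_k/\|\boldsymbol a\|$ be the margin achieved and let $f=\gamma'_{\rm d}/\gamma_{\rm d}$. Then $f$ obeys the before-running and after-running bounds*

$$f>\big(1+\min\{\delta b,\,b+R^2\}/b\big)^{-1}, \tag{9}$$

$$f\geq\gamma'_{\rm d}\,s/\|\boldsymbol a\|. \tag{10}$$

**Proof** Write $B=R^2+2b$ and note that $\mathcal J_{\rm opt}\leq\mathcal J(\boldsymbol u/\gamma_{\rm d})=1/(2\gamma_{\rm d}^2)$. Take $\theta=\min\{B,\,b+\delta b/2\}$, which exceeds $B/2$. At every step, (5) and (6) give

$$\gamma_{\rm d}^2\,t\leq\frac{\theta^2}{2\theta-B}=B+\frac{(B-\theta)^2}{2\theta-B}.$$

The last fraction either vanishes or has denominator $\delta b-R^2$ and numerator below $B^2/4$. This proves convergence and (8).

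At convergence $\boldsymbol a\cdot\boldsymbol y_k>b$ for all $k$, so $f>b/(\gamma_{\rm d}\|\boldsymbol a\|)$. By (1) we have $\gamma_{\rm d}s\leq\boldsymbol a\cdot\boldsymbol u\leq\|\boldsymbol a\|$, which gives (10). Since $\frac12\|\boldsymbol a\|^2\leq b^2\mathcal J(\boldsymbol a/b)$, (7) gives $\gamma_{\rm d}\|\boldsymbol a\|<b+\delta b$. Finally, (5) at $\theta=B/2$ gives $\|\boldsymbol a\|^2\leq Bs\leq B\|\boldsymbol a\|/\gamma_{\rm d}$, so also $\gamma_{\rm d}\|\boldsymbol a\|\leq B$. The two bounds on $\gamma_{\rm d}\|\boldsymbol a\|$ yield (9). □

**Remark 1** The thresholds $B$ and $B/2$ serve only to cover large gaps, where one recovers the bounds for the classical Perceptron with margin. If $\delta b\leq b+R^2$, which includes the regime of high accuracy, the middle and the top of the gap suffice.

We turn to a finite cap, with no assumption on the data.

**Theorem 2** (PT, Theorem 2, sharpened) *For $I<\infty$ the algorithm converges, with*

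$$t_{\rm c}\leq NI\,\frac{2b+\delta b}{\delta b-R^2}. \tag{11}$$

*Let $\epsilon=\delta b/b$ and $\delta\mathcal J=\mathcal J(\boldsymbol a/b)-\mathcal J_{\rm opt}$. Then*

$$\frac{\delta\mathcal J}{\mathcal J_{\rm opt}}<2\epsilon+\epsilon^2. \tag{12}$$

*If $b>\delta b$, then in particular $\delta\mathcal J/\mathcal J_{\rm opt}<2\epsilon/(1-\epsilon)$, and we also have the after-running bound*

$$\frac{\delta\mathcal J}{\mathcal J_{\rm opt}}\leq\frac{\frac12\|\boldsymbol a\|^2+I\sum_k(b-\boldsymbol a\cdot\boldsymbol y_k)_+}{bs-\frac12\|\boldsymbol a\|^2}-1. \tag{13}$$

**Proof** At $\theta=b+\delta b/2$, (5) gives $\frac12(\delta b-R^2)\,t\leq D(\theta)\leq\theta s\leq\theta NI$ at every step. This proves convergence and (11).

Inequality (7) says that $0\leq\mathcal J(\boldsymbol a/b)<(1+\epsilon)^2\mathcal J_{\rm opt}$, which is (12). For $\epsilon<1$ we have $2\epsilon+\epsilon^2<2\epsilon(1+\epsilon)<2\epsilon/(1-\epsilon)$.

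The fraction on the right of (13) is $b^2\mathcal J(\boldsymbol a/b)/D(b)$. So (13) follows from (6) at $\theta=b$, provided $D(b)>0$. This holds for $b>\delta b$, because (7) gives $\frac12\|\boldsymbol a\|^2<D(b+\delta b)$, that is, $\|\boldsymbol a\|^2<(b+\delta b)s<2bs$. □

**Remark 2** The two proofs extract the same information from the update rule. At the midpoint, (5) is a rearrangement of PT's equation (14), and the first inequality of (7) is a rearrangement of their equation (27). PT, however, use weak duality only in the soft margin case and only at $\theta=b$, which matches neither inequality. Reading both as statements about $D$ and applying (6) at the matching threshold removes:

- the separate bounds on $t^-$ and $t^+-t^-$ and their recombination, in both theorems;
- the separate analysis of the final state for the hard margin (their equations (18) and (19));
- the bound on the absolute error and the lower bound on $\mathcal J_{\rm opt}$ by which it is divided (their equations (28), (30) and (31)).

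That lower bound is the source of the denominator $1-\epsilon$ and of the hypothesis $b>\delta b$ in their before-running accuracy, which is why neither appears in (12).

**Remark 3** Combining (5) and (6) at the midpoint also gives, for finite or infinite $I$,

$$t\leq\frac{(2b+\delta b)^2}{2(\delta b-R^2)}\,\mathcal J_{\rm opt}.$$

Unlike (11), this depends on the number of patterns only through the optimal objective.

## 4. Implementation

Lemma 1 makes no reference to the order in which patterns are presented. It therefore covers the permutations and active sets used by PT, as well as their multiple updates, which are runs of single updates obeying (2). Since (6) holds at every step, (13) is valid whenever its denominator is positive and may be used for early stopping.

For a prescribed penalty $C_{\rm p}$ and relative accuracy $\delta>0$, (12) shows that it suffices to set $b=I/C_{\rm p}$ with an integer

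$$I\geq C_{\rm p}\,\delta b\,\big(1+\sqrt{1+\delta}\big)/\delta .$$

The corresponding rule of PT has $2+\delta$ in place of $1+\sqrt{1+\delta}$, so for small $\delta$ the practical difference is slight. As the algorithm is unchanged, we refer to their paper for experiments.

## 5. Conclusions

The guarantees of the MPU algorithm all follow from the function $\theta s-\frac12\|\boldsymbol a\|^2$. In the middle of the gap $[b,\,b+\delta b]$ it counts the updates, at the top it gives the before-running accuracy, and at the bottom it gives the after-running soft margin certificate. With the threshold free to move, one elementary lemma serves both the hard and the soft margin problem.
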